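# The Price of Merging Classes in Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), proportional value classification replaces the joint likelihood of $q$ class counts by $q$ one-versus-rest likelihoods. We determine what is lost by this reduction, and how much can be regained by merging the classes into at most $r$ groups, where $2\le r<q$. Labels are assumed conditionally independent given the instances.

For arbitrary bags of size $m$, all such merges together determine the multiset of instance posteriors if and only if $m<(r+1)!/2$. From that size on, there are problems with arbitrarily small label noise in which the joint likelihood identifies every posterior, while the merged risks cannot guarantee accuracy noticeably above $\lceil m/q\rceil/m$.

For bags of i.i.d. instances and fixed $q$, suppose that the joint count separates two models with $n$ bags. Then some merged count separates them with $n^{2-(r-2)/(q-2)}$ bags, up to a factor polynomial in $m$ and $\log n$. This exponent is optimal. In particular, one-versus-rest can essentially square the number of bags required.

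## 1 Introduction

In LLP, a learner observes bags of instances together with their class counts, and must predict the labels of single instances. Given the instances, the vector of counts has a Poisson multinomial law. Computing this law is expensive when there are many classes (Lin et al., 2022).

Ma et al. (2026a) avoid that cost with *proportional value classification* (PVC). Their method, LLP-PVC, fits the law of each class count separately, following the one-versus-rest (OVR) strategy. Its central guarantee is that the law of the $k$-th count determines the multiset of the $k$-th posterior probabilities in the bag. This guarantee does not say how the $q$ multisets fit together. The authors also leave open its role in training instance-level classifiers.

A natural way to strengthen the method is to add tasks, such as subsets versus the rest or partitions into a few groups. With ordinary labels this gains little, because the OVR probabilities already determine the posterior vector. We show that counts behave differently, and we find the exact limits of this kind of improvement.

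Our contributions are as follows.

- **Invertibility.** We give a formula for the first ambiguous bag size of every monotone family of merges (Theorem 1). It equals $(r+1)!/2$ for merges into at most $r<q$ groups. With three or more classes, every binary output code therefore fails on bags of size three.
- **Classification.** Below the threshold, the merged and joint risks have the same minimizers. At or above it, for $m\ge3$, merging can leave the instance labels undetermined even though the joint risk determines them (Theorem 2).
- **Efficiency.** For random bags and fixed $q$, the optimal exponent relating the numbers of bags needed to separate two models is $2-(r-2)/(q-2)$, up to factors polynomial in $m$ and $\log n$ (Theorem 3). An example shows that LLP-PVC itself suffers the quadratic loss (Proposition 1).

## 2 Preliminary

**Learning from label proportions.** There are $q\ge3$ classes, and $\Delta$ is the probability simplex in $\mathbb R^q$. A *model* is a map $f:\mathcal X\to\Delta$. Bags $B=(x_1,\dots,x_m)$ are i.i.d., but the instances within a bag may be dependent. Given $B$, the labels are independent with $y_j\sim\eta(x_j)$, where $\eta$ is the true model. This is the assumption behind Lemma 1 of Ma et al. (2026a). The learner sees $B$ and $N=\sum_j e_{y_j}$. Accuracy is measured on a uniformly chosen instance of a random bag.

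**Merges and codes.** A *merge* $\pi$ is a partition of the classes into groups. We write $\pi(k)$ for the group of class $k$, and $\pi p$ for the vector of group sums of $p$. A *code* is a nonempty family of merges, and $\Pi_r$ is the code of all merges with at most $r$ groups. OVR and all other binary output codes are contained in $\Pi_2$.

**Risks.** Let $g^f_\pi(B)$ be the law of $\pi N$ given $B$ under the model $f$. For the cross-entropy or mean squared error loss $\mathcal L$, define
$$R_\Pi(f)=\sum_{\pi\in\Pi}\mathbb E\,\mathcal L\big(g^f_\pi(B),\pi N\big).$$
The OVR code gives the PVC risk. The partition into singletons gives the *joint risk*. Allowing unnormalized sigmoid outputs, as LLP-PVC does, can only enlarge the set of minimizers of the PVC risk.

## 3 Theoretical Analysis

We first study invertibility, then its effect on classification, and finally the number of random bags required.

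### 3.1 The Threshold for Invertible Aggregation

**Lemma 1.** *The law $g_\pi^f(B)$ and the multiset $\{\pi f(x_j)\}_{j=1}^m$ determine each other.*

Indeed, the generating polynomial of the law is $\prod_j\langle\pi f(x_j),z\rangle$. Its linear factors are unique up to order and scale, and the scale is fixed because their coefficients sum to one. For OVR this is Theorem 1 of Ma et al. (2026a).

**Definition 1.** A code $\Pi$ is *invertible at size $m$* if every multiset $\{p_1,\dots,p_m\}$ in $\Delta$ is determined by the multisets $\{\pi p_j\}_{j=1}^m$, $\pi\in\Pi$.

**Example 1.** Let $q=m=3$, and list the posteriors of two models as rows:
$$\begin{pmatrix}.7&.2&.1\\.1&.7&.2\\.2&.1&.7\end{pmatrix},\qquad\begin{pmatrix}.2&.7&.1\\.1&.2&.7\\.7&.1&.2\end{pmatrix}.$$
Every column contains $.1,.2,.7$, so every binary task has the same law under both models. Their predicted labels differ on all three instances. The joint count separates them, since $\Pr(N=(2,1,0))$ equals $.109$ and $.079$, respectively.

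The *shape* of a merge is the list $\lambda_1\ge\lambda_2\ge\cdots$ of its group sizes. Its *weight* is
$$\omega(\lambda)=1^{\lambda_1}2^{\lambda_2}3^{\lambda_3}\cdots.$$
A shape $\lambda$ *dominates* $\kappa$ if $\lambda_1+\dots+\lambda_i\ge\kappa_1+\dots+\kappa_i$ for all $i$. A code is *monotone* if, whenever it contains a merge of shape $\kappa$, it contains every merge whose shape dominates $\kappa$.

**Theorem 1.** *Let $\Pi$ be a monotone code that omits some merge, and put*
$$m^*(\Pi)=\tfrac12\min\{\omega(\lambda):\lambda\text{ is the shape of a merge outside }\Pi\}.$$
*Then $\Pi$ is invertible at size $m$ if and only if $m<m^*(\Pi)$. In particular:*

1. *For $2\le r<q$, we have $m^*(\Pi_r)=(r+1)!/2$.*
2. *For $1\le s\le q-2$, the tasks that keep $s$ classes apart and pool the rest have threshold $\frac12\prod_{k=1}^q\lceil k/(q-s-1)\rceil$. For OVR this is $3$ if $q=3$, and $2$ if $q\ge4$.*

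The proof is in Appendix B.1. Every code with at most $r$ groups per task is contained in $\Pi_r$. Hence an invertible code needs a task with at least $\min\{q,(1-o(1))\log m/\log\log m\}$ groups. For the values $q=10$ and $m=128$ used by Ma et al. (2026a), five groups are necessary and sufficient. One such task has about $1.2\times10^7$ possible counts, compared with $129$ for OVR.

### 3.2 Consequences for Instance-Level Classification

Even the joint law determines only a multiset within each bag. One might therefore hope that the ambiguity above never matters for classification. The next theorem rules this out.

**Theorem 2.** *Let $\Pi$ be as in Theorem 1.*

*(a) If $m<m^*(\Pi)$, then for every bag distribution and true model, $R_\Pi$ and the joint risk have the same minimizers among all models.*

*(b) Let $m\ge\max\{3,m^*(\Pi)\}$ and $0<\varepsilon<1/2$. There are a finite instance space, a bag distribution, and models $\eta^t$, $t\in\mathbb Z_m$, with $\max_k\eta_k^t(x)\ge1-\varepsilon$ for all $x$, such that:*

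1. *If $\eta^t$ is true, it is the unique minimizer of the joint risk among all models.*
2. *For every $\pi\in\Pi$ and every bag in the support, $g_\pi^{\eta^t}(B)$ does not depend on $t$.*
3. *Every classifier has accuracy at most $\lceil m/q\rceil/m+2\varepsilon$ on average over $t$.*

The proof is in Appendix B.2. By property 2, the models $\eta^t$ have equal empirical risks under $\Pi$ on every training set. Moreover, the function $R_\Pi$ is the same whichever of them is true. Thus no rule based on $R_\Pi$ can guarantee more than the accuracy in property 3. When $q$ divides $m$, this is within $2\varepsilon$ of chance, although the Bayes accuracy is at least $1-\varepsilon$.

For deterministic labels, the OVR laws do determine the joint law. The theorem shows that this property does not survive arbitrarily small label noise.

### 3.3 The Optimal Exponent for Random Bags

Now let the instances in a bag be i.i.d. from a distribution $\mu$. For two models $p$ and $p'$, let $P_B$ and $P'_B$ be the laws of $N$ given $B$. Define
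$$J=\mathbb E_B\sum_c\frac{(P_B(c)-P'_B(c))^2}{P_B(c)+P'_B(c)},$$
where $0/0=0$. Define $J_\pi$ in the same way from $\pi N$.

The quantity $J\in[0,2]$ lies between $H^2$ and $2H^2$, where $H^2=\mathbb E_B\sum_c(\sqrt{P_B(c)}-\sqrt{P'_B(c)})^2$. By the standard Hellinger bounds for testing, separating the models with a small constant error takes $\Theta(1/J)$ bags with joint counts. It takes $\Theta(1/J_\pi)$ bags with merged counts.

**Theorem 3.** *Let $2\le r\le q$ and*
$$\gamma=2-\frac{r-2}{q-2}.$$
*There is a constant $C$, depending only on $q$, with the following properties.*

*(a) For all $m$, $\mu$, $p$ and $p'$ with $J>0$,*
$$\max_{\pi\in\Pi_r}J_\pi\ \ge\ \frac{J^\gamma}{(2m\log(8/J))^C}.$$
*For $r=2$, an OVR merge achieves this bound.*

*(b) There is a sequence of problems with $J\to0$ and $m=\Theta(\log(1/J))$ for which*
$$\max_{\pi\in\Pi_r}J_\pi\ \le\ m^CJ^\gamma.$$

*Proof sketch (the full proof is in Appendices B.3 and B.4).* We show that tests of the form $\prod_kz_k^{N_k}$ capture $J$ up to the stated factors. After sorting, $z$ has $q-1$ consecutive ratios, and a merge into $r$ groups can keep $r-1$ of them. One is spent on isolating a class where the models differ. The others retain a fraction $(r-2)/(q-2)$ of the remaining logarithmic range of $z$. A chain of rare confusions ending in a pair of easily confused classes shows that this accounting is tight. ∎

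Each additional group thus lowers the exponent by exactly $1/(q-2)$. The exponent reaches one only at the joint count.

Part (b) bounds each task separately. It therefore applies to any learner that receives independent bags for each task. A learner that sees all OVR counts of the same bag can of course reassemble $N$. The next result shows that summing the OVR losses on shared bags does not remove the loss.

**Proposition 1.** *Let $q=3$ and fix $\beta\in(1,2)$. For $\tau\to0$, there are pairs of models with random bags of size $O(\log(1/\tau))$ such that, given $n=\lceil\tau^{-\beta}\rceil$ bags:*

- *the joint likelihood prefers the true model with probability $1-o(1)$;*
- *the cross-entropy LLP-PVC loss prefers the wrong model with probability at least $1/2-o(1)$.*

The proof is in Appendix B.5.

## 4 Conclusion

We determined how far PVC can be improved by merging classes in other ways. With at most $r<q$ groups, invertibility holds exactly below bag size $(r+1)!/2$. For random bags, the optimal sample exponent for separating two models is $2-(r-2)/(q-2)$.

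These are worst-case results. The bags in Theorem 2(b) are specially designed. The models in Theorem 3(b) and Proposition 1 differ in their probabilities of rare labels and have the same Bayes labels. We have not optimized the dependence on $m$ in Theorem 3(a), which is informative when $m$ is small compared with $1/J$.

## A Related Work

The binary count likelihood was used for LLP by Shukla et al. (2023). Ma et al. (2026a) combined it with OVR and proved invertibility one class at a time. Ma et al. (2026b) instead match factorial moments of the joint count, and show that the sets of minimizers are nested as the order grows. Busa-Fekete et al. (2025) and Applebaum et al. (2025) bound instance-level risks for random bags. Output codes for ordinary classification are due to Dietterich and Bakiri (1995). We know of no earlier threshold or optimal exponent for merging classes in LLP.

Recovering finite sets from projections is a classical problem (Heppes, 1956). Theorem 1 joins two known tools: interpolation on the hyperbolic cross (Sauer, 2018), and alternating sums over the column group of a Young tableau (James, 1978). Its closest combinatorial relatives are the minimum-support results for null designs (Frankl and Pach, 1983) and for Specht modules (Liebler and Zimmermann, 1995). Here the points are arbitrary vectors in the simplex.

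Theorem 3(a) is a reverse data-processing inequality. Pensia et al. (2024) show that a suitably chosen binary quantizer of an observation preserves squared Hellinger distance up to a logarithmic factor. A merge must act on the labels before they are summed, and Theorem 3 gives the polynomial cost of this restriction. Table 1 summarizes our results.

**Table 1.** Guarantees for different codes, with $2\le r<q$.

| Code | First ambiguous bag size | Exponent for random bags |
|---|---|---|
| OVR | $3$ if $q=3$, otherwise $2$ | $2$ |
| All binary merges | $3$ | $2$ |
| All merges into at most $r$ groups | $(r+1)!/2$ | $2-(r-2)/(q-2)$ |
| Joint count | none | $1$ |

## B Proofs

### B.1 Proof of Theorem 1

For a finitely supported signed measure $\nu$ on $\mathbb R^q$, write $\hat\nu(t)=\int e^{\langle t,p\rangle}\,d\nu(p)$. The next lemma is a form of hyperbolic cross interpolation (Sauer, 2018).

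**Lemma 2.** *If $\nu\ne0$ has $S$ support points, then $\hat\nu(t)\ne0$ for some vector $t$ of positive integers with $\prod_kt_k\le S$.*

*Proof.* We induct on the dimension, dimension zero being trivial. Let $u_1,\dots,u_d$ be the distinct last coordinates in the support, and let $\nu_1,\dots,\nu_d$ be the corresponding slices. Some slice has at most $S/d$ points. By induction, its transform is nonzero at some $t'$ with $\prod_kt'_k\le S/d$. Now
$$\hat\nu(t',s)=\sum_{i=1}^d\hat\nu_i(t')e^{su_i}.$$
The matrix $(e^{su_i})_{s,i\le d}$ is an invertible Vandermonde matrix. So this sum is nonzero for some $s\in\{1,\dots,d\}$. ∎

**Invertibility for $m<m^*$.** Given two different multisets of size $m$, let $\nu$ be the difference of their counting measures. Lemma 2 gives $t$ with $\hat\nu(t)\neq0$ and $\prod_kt_k\le2m$.

Let $\pi$ group the classes by the value of $t_k$, and let $\lambda$ be its shape. Since $\langle t,p\rangle$ depends only on $\pi p$, the two merged multisets differ. Among assignments of distinct positive integers to the groups, $\prod_kt_k$ is smallest when the $i$-th largest group receives $i$. Hence $\omega(\lambda)\le2m<2m^*$, and so $\pi\in\Pi$.

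**Ambiguity for $m\ge m^*$.** Take an omitted shape $\lambda$ with $\omega(\lambda)=2m^*$. It is not the one-group shape, which dominates all shapes. Arrange the classes in left-aligned rows of lengths $\lambda_1,\lambda_2,\dots$. The group $\Gamma$ of permutations preserving every column has order $\omega(\lambda)$ and contains a transposition.

Choose any $p\in\Delta$ with distinct coordinates. Let $O_+$ and $O_-$ be its images under the even and the odd elements of $\Gamma$. These sets are disjoint, and each has $m^*$ elements.

Let $\pi\in\Pi$, and suppose that no group of $\pi$ contains two classes from one column. Then any $i$ groups contain at most $i$ classes from each column, hence at most $\lambda_1+\dots+\lambda_i$ classes in total. So $\lambda$ dominates the shape of $\pi$, which contradicts monotonicity.

Thus $\pi$ merges two classes from one column. Their transposition maps $O_+$ onto $O_-$ and preserves every merged vector. Hence $\pi O_+=\pi O_-$ as multisets. Adding $m-m^*$ common vectors to both sets gives ambiguity at size $m$.

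**The special cases.** The code $\Pi_r$ is monotone. A shape with more than $r$ parts has weight at least $(r+1)!$, with equality for $(q-r,1,\dots,1)$.

Adding coarsenings to a code does not affect invertibility. The coarsenings of the tasks in item 2 form the monotone code $\{\lambda_1\ge q-s\}$. The weight of a shape is the product of the row indices of its cells. If all rows have length at most $q-s-1$, the $k$-th cell in reading order has row index at least $\lceil k/(q-s-1)\rceil$. Filling the rows greedily gives equality. ∎

### B.2 Proof of Theorem 2

Both losses are strictly proper. So $f$ minimizes $R_\Pi$ exactly when $g^f_\pi(B)=g^\eta_\pi(B)$ almost surely for all $\pi\in\Pi$. Part (a) now follows from Lemma 1 and Theorem 1.

**Construction for (b).** Take $O_+=\{a_i\}$ and $O_-=\{b_i\}$ from Appendix B.1, using a vector $p$ with a coordinate at least $1-\varepsilon$. Choose distinct vectors $u_s\in\Delta\setminus(O_+\cup O_-)$, $s\in\mathbb Z_m$. Give each a coordinate at least $1-\varepsilon$, and let no class carry this coordinate more than $\lceil m/q\rceil$ times. Let $V$ be the set of all the $a_i$, $b_i$ and $u_s$. Then $|V|\ge5$.

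An instance is a map $x:\mathbb Z_m\to V$, and $\eta^t(x)=x(t)$. The instance space consists of:

- one constant map;
- the maps $[v,v']_s$, equal to $v$ at $s$ and to $v'$ elsewhere, for $s\in\mathbb Z_m$ and distinct $v,v'\in V$;
- the maps $x_j(s)=u_{j+s}$, for $j\in\mathbb Z_m$.

Call a bag *admissible* if it satisfies property 2. In particular, a bag is admissible if its multiset of posteriors does not depend on $t$. Draw the admissible bag $(x_j)_{j\in\mathbb Z_m}$ with probability $1-\varepsilon$, and a uniformly random admissible bag otherwise. Property 2 holds by definition.

Averaged over $t$, the label of $x_j$ has law $\frac1m\sum_su_s$. Each coordinate of this vector is at most $\lceil m/q\rceil/m+\varepsilon$. This proves property 3.

**Uniqueness.** Let $\eta^t$ be true, and let $f$ minimize the joint risk. By Lemma 1, $f$ and $\eta^t$ have the same multiset on every admissible bag. Call $x$ *correct* if $f(x)=x(t)$.

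The constant instance is correct, because $m$ copies of it form an admissible bag. We may therefore pad shorter tuples with it and cancel the padding. Fix $s$ and omit this subscript in steps 1–3.

1. The tuple $([v,v'],[v',v])$ shows that $f([v,v'])\in\{v,v'\}$.
2. The tuple $([a_i,b_i])_{i\le m^*}$ is admissible by Appendix B.1. Its true multiset is $O_+$ or $O_-$, and so contains exactly one of $a_1$ and $b_1$. By step 1, $[a_1,b_1]$ is correct.
3. Suppose that $[v,v']$ is correct and $v''\notin\{v,v'\}$. The tuple $([v,v'],[v',v''],[v'',v])$ has multiset $\{v,v',v''\}$ under every model. By step 1, $f$ can produce this multiset only by taking all first entries or all second entries. So $[v',v'']$ is correct.

Given distinct $v,v'$, choose $w\in V\setminus\{a_1,b_1,v\}$ and then $w'\in V\setminus\{b_1,w,v,v'\}$. Applying step 3 along the sequence $a_1,b_1,w,w',v,v'$ shows that $[v,v']_s$ is correct.

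Finally, consider the bag consisting of $x_j$ and the instances $[u_j,u_{j+s}]_s$ for $s\ne0$. It has multiset $\{u_s\}_{s\in\mathbb Z_m}$ under every model. Its other members are correct, so $x_j$ is correct. This proves property 1. ∎

### B.3 Proof of Theorem 3(a)

Write $p=p(x)$, $p'=p'(x)$, $\delta=p'-p$ and $v_l=(p_l-p'_l)_+$. Powers of vectors by scalars are coordinatewise, and $z^c=\prod_kz_k^{c_k}$ for a count vector $c$. For a positive vector $z$, put
$$a_z(x)=\frac{\langle p,z\rangle^2}{\langle p,z^2\rangle}\in(0,1],\qquad A(z)=\mathbb E_\mu\, a_z.$$
Call a positive vector $z'$ a *contraction* of $z$ if $z_k\le z_l$ implies $1\le z'_l/z'_k\le z_l/z_k$. The next lemma is a special case of Fellman's (1976) comparison of Lorenz curves.

**Lemma 3.** *If $z'$ is a contraction of $z$, then $a_{z'}\ge a_z$.*

*Proof.* Fix $x$ and rescale so that $\langle p,z\rangle=\langle p,z'\rangle=1$. Order the classes by $z_k$. Both $z_k/z'_k$ and $z_k+z'_k$ are nondecreasing in this order. Hence there is a number $b$ with $(z_k-z'_k)(z_k+z'_k-b)\ge0$ for all $k$. Averaging against $p$ gives $\langle p,z^2\rangle\ge\langle p,z'^2\rangle$. ∎

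A *witness* is a pair $(z,l)$ with $\min_kz_k=1$ and $z_l=\max_kz_k$. Define
$$\Lambda=z_l^2,\qquad G_z=\{x:\langle p,z^2\rangle\le2\},\qquad W(z,l)=\Lambda\,\mathbb E[v_l^2\mathbf 1_{G_z}]\,A(z)^{m-1}.$$
On $G_z$ we have $v_l\le p_l\le2/\Lambda$ and $a_z\ge1/2$. Thus $\mu(G_z)\le2A(z)$, and
$$W(z,l)\le 8A(z)^m/\Lambda\le8/\Lambda.\tag{1}$$
The next two lemmas show that witnesses characterize $J$.

**Lemma 4.** *After possibly exchanging $p$ and $p'$, some witness satisfies $W\ge J(2m\log(8/J))^{-C_1}$, where $C_1$ depends only on $q$.*

*Proof.* We drop the subscript $B$. We have
$$J\le\mathbb E\sum_c\frac{(P(c)-P'(c))_+^2}{P(c)}+\mathbb E\sum_c\frac{(P'(c)-P(c))_+^2}{P'(c)}.\tag{2}$$
Assume that the first term is at least $J/2$.

*Step 1: reduction to one instance.* For each label sequence, replace $p'$ by the coordinatewise minimum of $p$ and $p'$, and telescope. This gives
$$\prod_jp_{y_j}(x_j)-\prod_jp'_{y_j}(x_j)\le\sum_jv_{y_j}(x_j)\prod_{i\ne j}p_{y_i}(x_i).\tag{3}$$
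Let $P_{-j}$ be the law of the count without instance $j$. Summing (3) gives $(P(c)-P'(c))_+\le\sum_{j,l}v_l(x_j)P_{-j}(c-e_l)$. By Cauchy–Schwarz and symmetry in $j$, there is a class $l$ with
$$\frac J2\le(mq)^2\,\mathbb E\sum_{c:P(c)>0}\frac{v_l(x_1)^2P_{-1}(c-e_l)^2}{P(c)}.\tag{4}$$

*Step 2: passage to generating functions.* We use the capacity form of the van der Waerden inequality (Gurvits, 2008). It states that every nonnegative $m\times m$ matrix $M$ satisfies
$$\operatorname{per}M\ge\frac{m!}{m^m}\inf_{\xi>0}\frac{\prod_j(M\xi)_j}{\prod_i\xi_i}.$$
Let $M$ contain $c_k$ copies of the column $(p_k(x_j))_j$, so that $\operatorname{per}M=P(c)\prod_kc_k!$. Apply the AM–GM inequality within each set of copies, writing $z_k^2$ for the sum of its variables. If $c_k=0$, let $z_k\to0$. We obtain
$$P(c)\ge\frac{m!}{\prod_kc_k!}\prod_k\Big(\frac{c_k}{m}\Big)^{c_k}\cdot\inf_{z>0}z^{-2c}\prod_j\langle p(x_j),z^2\rangle.$$
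The prefactor is at least $(m+1)^{-q}$ by the method of types (Cover and Thomas, 2006, Section 11.1).

Also, $P_{-1}(c-e_l)z^c\le z_l\prod_{j\ge2}\langle p(x_j),z\rangle$ for every $z>0$. There are at most $(m+1)^q$ count vectors. With $K=(mq)^2(m+1)^{2q}$, inequality (4) therefore gives
$$\frac J2\le K\,\mathbb E\sup_{z>0}\ \frac{v_l(x_1)^2z_l^2}{\langle p(x_1),z^2\rangle}\prod_{j\ge2}a_z(x_j).\tag{5}$$

*Step 3: discretization.* Fix a bag and a vector $z$. Rescale $z$ so that $\sum_kp_k(x_1)\min(z_k,z_l)^2=1$. Then $\min_kz_k\le1\le z_l$, the denominator in (5) is at least one, and $v_l(x_1)z_l^2\le1$.

Let $z'$ be $z$ clipped to $[1,z_l]$. It is a contraction of $z$, the pair $(z',l)$ is a witness, and $x_1\in G_{z'}$. By Lemma 3, the expression under the supremum is at most
$$v_l(x_1)^2z_l'^2\prod_{j\ge2}a_{z'}(x_j).\tag{6}$$

Put $\epsilon=J/(4K)$. If $v_l(x_1)\le\epsilon$, then (6) is at most $\epsilon$. Otherwise $z_l'^2\le1/\epsilon$, and we round each coordinate of $z'$ down to a power of $e^{1/m}$. The result is still a witness whose set $G$ contains $x_1$, and (6) decreases by a factor of at most $e^2$.

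The rounded vector lies in a fixed set $Z$ of witness vectors with $|Z|\le(1+m\log(1/\epsilon))^q$. Bound the supremum by $\epsilon$ plus a sum over $Z$. Independence of the instances then gives
$$\frac J2\le K\Big(\epsilon+e^2\sum_{z\in Z}W(z,l)\Big).$$
Hence some witness has $W\ge\epsilon/(e^2|Z|)$. Since $2m\log(8/J)>2$, constants depending on $q$ can be absorbed into $C_1$. ∎

**Lemma 5.** *For any number $q\ge2$ of classes, every witness satisfies $J\ge W(z,l)/(2^{16}q^2m^4)$.*

*Proof. Step 1: a tensor inequality.* Positive functions $u,u'\in L^2(\mu)$ satisfy
$$\|u^{\otimes m}-u'^{\otimes m}\|^2\ge\tfrac18\|u-u'\|^2\|u\|^{2m-2}.\tag{7}$$
To see this, scale the larger norm to one. Let $b$ be the smaller norm, and let $\rho\in[0,1]$ be the cosine of the angle between the functions. The left side equals $(1-b^m)^2+2b^m(1-\rho^m)$, while $\|u-u'\|^2=(1-b)^2+2b(1-\rho)\le2$. If $b^m\le1/2$, the left side is at least $1/4$. Otherwise it is at least $\|u-u'\|^2/2$.

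*Step 2: product tests.* For a vector $w$ with coordinates in $[1,\sqrt\Lambda]$, define
$$\sigma^2=\max\{\langle p,w^2\rangle,\langle p',w^2\rangle\},\qquad d=\frac{\sum_k\delta_k^2w_k^2}{\sigma^2},\qquad\tilde A(w)=\mathbb E\frac{\langle p,w\rangle^2}{\sigma^2}.$$
For $0<w'\le w$, the statistic $w'^N/\prod_j\sigma(x_j)$ has conditional second moment at most one under both models. Its conditional means are $\prod_ju(x_j)$ and $\prod_ju'(x_j)$, where $u=\langle p,w'\rangle/\sigma$ and $u'=\langle p',w'\rangle/\sigma$. Cauchy–Schwarz gives $\|u^{\otimes m}-u'^{\otimes m}\|^2\le2J$. By (7),
$$\mathbb E\frac{\langle\delta,w'\rangle^2}{\sigma^2}\cdot\Big(\mathbb E\frac{\langle p,w'\rangle^2}{\sigma^2}\Big)^{m-1}\le16J.$$

Apply this with $w'=w$ and with $w'=w-\frac{w_k}{2m}e_k$. In the second case, the last factor is at least $\tilde A(w)^{m-1}/4$. The two values of $\langle\delta,w'\rangle$ differ by $\delta_kw_k/(2m)$. Using $(a-b)^2\le2a^2+2b^2$ and summing over $k$, we get
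$$\mathbb E[d]\,\tilde A(w)^{m-1}\le640\,qm^2J.\tag{8}$$

Let $\theta=1-\langle p,w^2\rangle/\sigma^2$, so that $A(w)-\tilde A(w)=\mathbb E[a_w\theta]$. Since $\sigma\ge1$,
$$0\le\theta\le|\langle\delta,w^2\rangle|/\sigma^2\le\sqrt{q\Lambda d}.\tag{9}$$

*Step 3: choice of $w$.* The ratio $\tilde A(z^t)/A(z^t)$ is continuous in $t\in[0,1]$ and equals one at $t=0$.

Suppose first that it equals $1-\frac1{2m}$ for some $t$, and take $w=z^t$. By (9), Cauchy–Schwarz and $a_w^2\le a_w$,
$$\frac{A(w)}{2m}=\mathbb E[a_w\theta]\le\sqrt{A(w)\,q\Lambda\,\mathbb E[d]}.$$
Moreover, $\tilde A(w)^{m-1}\ge A(w)^{m-1}/2$, and $A(w)\ge A(z)$ by Lemma 3. By (1), the left side of (8) is therefore at least
$$\frac{A(z)^m}{8qm^2\Lambda}\ge\frac{W}{64qm^2}.$$

Otherwise the ratio stays above $1-\frac1{2m}$, and we take $w=z$. Then $\tilde A(z)^{m-1}\ge A(z)^{m-1}/2$. Consider $x\in G_z$. If $\sigma^2\le4$, then $d\ge\Lambda v_l^2/4$. If $\sigma^2>4$, then $\theta\ge1/2$, and (9) gives $d\ge1/(4q\Lambda)\ge\Lambda v_l^2/(16q)$. So the left side of (8) is at least $W/(32q)$.

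In both cases, (8) proves the lemma. ∎

**Proof of Theorem 3(a).** Take the witness from Lemma 4. Relabel the classes so that $1=z_1\le\dots\le z_q$ and $l=q$. Among the ratios $z_{k+1}/z_k$, keep the last one and the $r-2$ largest of the other $q-2$. Replace the remaining ratios by one. Let $z'$ be the resulting vector with $z'_1=1$.

Then $z'$ is a contraction of $z$. Also $z'\le z$, so $G_{z'}\supseteq G_z$. The choice of ratios gives $z_q'^2\ge\Lambda^{(r-2)/(q-2)}=\Lambda^{2-\gamma}$. By Lemma 3 and (1),
$$W(z',q)\ge\Lambda^{1-\gamma}W(z,q)\ge W(z,q)^\gamma/8.$$

Let $\pi$ cut the ordered classes at the $r-1$ kept ratios. The vector $z'$ is constant on each group, and $\{q\}$ is a group. So $(z',q)$ defines a witness of the same value for the models $\pi p$ and $\pi p'$. Lemma 5, applied to these models, gives
$$J_\pi\ge\frac{W(z,q)^\gamma}{2^{19}q^2m^4}.$$
Lemma 4 completes the proof. For $r=2$, the merge is $\{q\}$ versus the rest. ∎

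### B.4 Proof of Theorem 3(b)

**Construction.** Let $h=q-2$ and $m=\lceil4q^2\log(1/\tau)\rceil$, where $\tau$ is small enough that $m\tau\le1$. Let $\mu$ be uniform on $\{0,1,\dots,q-1\}$. The two models agree on all nonzero instances:
$$p(i)=p'(i)=(1-\tau)e_i+\tau e_{i+1}\quad(1\le i\le h),\qquad p(q-1)=p'(q-1)=\tfrac12(e_{q-1}+e_q).$$
We call instance $q-1$ the *coin*. On instance $0$, set
$$p(0)=(1-\tau^h)e_1+\tau^he_{q-1},\qquad p'(0)=(1-\tau^h)e_1+\tau^he_q.$$

**The joint count.** Take $z_k^2=(m\tau)^{-(k-1)}$ for $k\le q-1$, with $z_q=z_{q-1}$ and $l=q-1$. Then $0\in G_z$, and $a_z\ge(1+1/m)^{-1}$ on every instance. Hence $W(z,l)\ge\tau^h/(eqm^h)$. Lemma 5 gives the lower bound below, and coupling the labels gives the upper bound:
$$\frac{\tau^h}{2^{16}eq^3m^{h+4}}\le J\le2m\tau^h.\tag{10}$$
In particular, $J\to0$ and $m=\Theta(\log(1/J))$.

**The merged counts.** Let $\pi\in\Pi_r$. If $\pi(q-1)=\pi(q)$, then $J_\pi=0$, so assume otherwise.

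Work under either model, and let $l\in\{q-1,q\}$ be the rare label of instance $0$ in that model. Let $\mathcal E$ be the event $\{x_1=0,\ y_1=l\}$. By (3), Cauchy–Schwarz and symmetry, the corresponding term of (2) for $J_\pi$ is at most
$$m^2\,\mathbb E\big[\Pr(\mathcal E\mid B,\pi N)^2\big].$$

Let $\mathcal G$ be the event that the labeled bag contains instance $i$ with label $i$ for each $1\le i\le h$, and coins with both labels. Each of these $q$ instance–label pairs has probability at least $1/(2q)$. Hence $\Pr(\mathcal G^c)\le qe^{-m/(2q)}\le q\tau^{2q}$.

Consider the directed graph on the groups with edges $\pi(i)\to\pi(i+1)$ for $1\le i\le h$. Fix a shortest path from $\pi(1)$ to the set $\{\pi(q-1),\pi(q)\}$. Its nonfinal vertices are distinct and lie outside this set. So it has at most $r-2$ edges.

Fix a bag, and modify each label sequence in $\mathcal E\cap\mathcal G$ as follows.

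1. Change $y_1$ from $l$ to $1$.
2. For each edge $\pi(i)\to\pi(i+1)$ of the path, change the label of one copy of instance $i$ from $i$ to $i+1$.
3. If the path does not end at $\pi(l)$, change one coin from its other label to $l$.

This map preserves $\pi N$ and multiplies the probability of the sequence by at least $\tau^{r-2-h}/2$. It changes at most $r-1$ positions besides the first, so it is at most $m^{r-1}$-to-one. Therefore
$$\Pr(\mathcal E\cap\mathcal G\mid B,\pi N)\le2m^{r-1}\tau^{h-r+2}.$$
Since $\Pr(\mathcal E)\le\tau^h$, it follows that
$$\mathbb E\big[\Pr(\mathcal E\mid B,\pi N)^2\big]\le2m^{r-1}\tau^{2h-r+2}+q\tau^{2q}.$$
Finally, $2h-r+2=h\gamma$. Thus $J_\pi\le2(q+2)m^{r+1}\tau^{h\gamma}$, and (10) gives $J_\pi\le m^CJ^\gamma$. ∎

### B.5 Proof of Proposition 1

Use the construction of Appendix B.4 with $q=3$, but let $\mu$ be uniform on instance $0$ and the coin. The same witness gives $J=\Omega(\tau m^{-5})$. The joint likelihood ratio test errs with probability at most $(1-H^2/2)^n\le e^{-nJ/4}=o(1)$.

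By symmetry, assume that $p$ is true. Consider a bag with $s$ copies of instance $0$ and $b=m-s$ coins. The PVC loss of $p'$ minus that of $p$ on this bag is $\psi(N_2)-\psi(N_3)$, where, for $0\le t\le b$,
$$\psi(t)=\log\sum_i\binom si\tau^i(1-\tau)^{s-i}\frac{\binom b{t-i}}{\binom bt}=s\tau\Big(\frac t{b-t+1}-1\Big)+O(m^4\tau^2).$$
Here we used $\binom b{t-i}/\binom bt\le m^i$. For small $\tau$, it follows that $|\psi(t)|\le2m^2\tau$. It also follows that $|\psi(t)-\psi(t')|\ge\tau/(2m)$ whenever $s\ge1$ and $t\ne t'$.

Call it a *flip* when instance $0$ receives label $2$. We always have $N_3\le b$. The event $N_2>b$ requires two flips or $N_3=0$, so its probability is at most $m^2\tau^2+(3/4)^m=o(1/n)$. With probability $1-o(1)$, the following therefore hold:

- every bag has $N_2\le b$;
- at most $nm^2\tau$ bags contain a flip;
- at least $n/2$ bags have no flip, $s\ge1$ and $N_2\ne N_3$.

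The last two statements follow from Markov's inequality. For the last, note that a single bag has these properties with probability $1-o(1)$.

On this event, the bags with a flip contribute at most $4nm^4\tau^2$ in absolute value. In a bag without a flip, exchanging $N_2$ and $N_3$ preserves the law and negates the contribution. After conditioning on everything except these orientations, such bags contribute a sum with independent fair signs. At least $n/2$ of its terms have size at least $\tau/(2m)$.

Erdős (1945) showed that a sum with independent fair signs and $k$ terms of size at least $a$ lies in any interval of length $a$ with probability $O(k^{-1/2})$. Hence our sum lies in $[-4nm^4\tau^2,\,4nm^4\tau^2]$ with probability
$$O\big((1+nm^5\tau)/\sqrt n\big)=o(1).$$
By symmetry, it lies below this interval with probability $1/2-o(1)$. In that case $p'$ has the smaller total loss. ∎
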